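# Kernel-Free Complete Certificates for Temporal Specifications on Possibly Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kordabad, Majumdar, Mamduhi and Soudjani recently characterized almost-sure satisfaction of temporal requirements by a stochastic differential equation (SDE), using inequalities for the transition kernel of a sampled chain. We show that the kernel is not needed. Under the same assumptions, namely locally Lipschitz coefficients of linear growth and no ellipticity, we give complete certificates whose conditions are pointwise inequalities for the generator. They consist of lower semicontinuous functions of time, state and a finite mode, and the inequalities hold in the viscosity sense. They cover visit requirements, now including recurrence of Borel sets, and linear temporal logic (LTL) on hysteretic labels. For each initial state, the violation probability is the infimum of the certified bounds, and the infimum is attained when it is zero. For nondegenerate noise and regular boundaries and switches, a single time-independent classical certificate serves all initial states. For nondegenerate noise and pairwise transversal $C^2$ label boundaries, we also remove hysteresis and certify LTL in dense time.

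**Index Terms.** Barrier certificates, converse theorems, linear temporal logic, stochastic differential equations, viscosity supersolutions.

## I. Introduction

An SDE is specified by its drift and diffusion coefficients, whereas a temporal requirement concerns its entire trajectories. A certificate connects the two by functions whose properties imply the requirement. We ask whether every requirement that holds almost surely has a certificate that can be checked point by point from the coefficients, without any transition probability.

In discrete time, complete rules are known. Abate et al. [2] decompose Streett conditions on general Markov chains into invariance, safety and reachability obligations. Their decomposition is exact for probability one and arbitrarily accurate otherwise. Reachability has a complete drift and variant rule [3], which extends [4]. Distribution-valued certificates are also complete [5].

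In continuous time, generator inequalities are sufficient for safety [6] and for reach-avoid-stay requirements [7], and reach-avoid probabilities are discontinuous viscosity solutions [8]. Xue [9] proves a converse with polynomial barriers for reach-avoid on bounded smooth domains under uniform ellipticity. The converse in [10] allows degenerate noise for reaching a bounded open set, but its conditions use an extended generator and hitting probabilities. Measurability of dense-time formulas is studied in [11].

The closest result is [1, Thm. 6]. It gives complete certificates for almost-sure visit requirements on closed sets and for LTL on a hysteretic label. Its supermartingale and progress conditions integrate against the kernel of an auxiliary chain. This kernel is rarely explicit, and its description by partial differential equations in [1] requires uniform ellipticity.

Those certificates cannot simply be differentiated. They are built from hitting probabilities, which can be discontinuous, and pointwise inequalities are unsound without lower semicontinuity. For suitable Markov processes, Hunt's balayage theory gives good majorants of hitting probabilities [12], [13]. An SDE coupled to a label, however, need not be a Feller process: a trajectory may graze a boundary and switch while its neighbours do not. Moreover, approximation errors must be controlled over infinitely many switches. We construct majorants between consecutive switches by capacitability and then repair the mismatches at the switches by a convergent iteration.

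We make three contributions.

- A generator rule that is sound, complete for probability one, and arbitrarily accurate for other probabilities, for each initial distribution. It needs only the assumptions of [1], and it covers the specifications of [1], recurrence of Borel sets, and long-run averages (Theorems 3 and 5).
- One classical time-independent certificate for all initial states, when the noise is nondegenerate and the boundaries and switches are regular (Theorem 4). Examples show that, in general, neither continuity nor time independence can be required in our rule.
- Complete certificates for dense-time LTL without hysteresis, when the noise is nondegenerate, the label boundaries are pairwise transversal $C^2$ hypersurfaces, and the initial state lies on at most one of them (Theorems 1 and 5).

Section II states the problem, and Section III reduces the specifications to a common form. Section IV gives the certificates, Section V gives examples, and Section VI concludes. All proofs are deferred to the Appendix.

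## II. Preliminaries and Problem Formulation

### A. System Model

Let $W$ be a Brownian motion for a filtration $(\mathcal F_s)$ satisfying the usual conditions, and consider

$$dX_s=f(X_s)\,ds+g(X_s)\,dW_s,\qquad X_s\in\mathbb R^n. \tag{1}$$

**Assumption 1 (Coefficients).** The maps $f$ and $g$ are locally Lipschitz and grow at most linearly.

This assumption is in force throughout. The solution is a nonexplosive strong Markov process, and its law on path space depends weakly continuously on the initial point [17], [18]. We adjoin a clock and write $Y_s=(t+s,X_s)$ for the process started at $y=(t,x)\in\mathbb R^{1+n}$. Its generator is

$$\mathcal A=\partial_t+\mathcal L,\qquad \mathcal Lu=f^\top\nabla u+\tfrac12\operatorname{tr}(gg^\top\nabla^2u).$$

**Definition 1 (Monitor).** A monitor consists of a finite set $Q$ of modes, closed sets $B_q\subseteq\mathbb R^{1+n}$, and a Borel map

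$$\pi:\mathbb R^{1+n}\times Q\to\mathsf S:=\{(y,q):y\notin B_q\}$$

that changes only the mode and is the identity on $\mathsf S$. The process $Z_s=(Y_s,q_s)$ keeps its mode $q$ until $Y$ hits $B_q$, and at that instant it takes the value $\pi(Y_s,q)$. The switching times $0=\Theta_0<\Theta_1<\cdots$, set to $\infty$ once switching stops, must tend to infinity almost surely from every state.

Thus $Z$ is a right-continuous strong Markov process on the open set $\mathsf S$. We write $\mathbb P_z$ for its law from $z$ and put $\mathbb P_\nu=\int\mathbb P_z\,\nu(dz)$. The exit time from an open set $O\subseteq\mathsf S$ is $\tau_O$. An *initial distribution* is a probability measure on $\mathsf S\cap\{t=0\}$. We abbreviate lower semicontinuous to lsc.

### B. Temporal Specifications

For a Borel set $G$, let $\mathsf{Inf}(G)$ be the event that the set of visit times of $G$ is unbounded, and let $\mathsf{Fin}(G)$ be its complement. We consider three classes.

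1. A *visit requirement* is a finite Boolean combination of events "$X$ visits $A$", with $A$ closed, and $\mathsf{Inf}(A)$, with $A$ Borel. In [1], all these sets are closed.
2. In *hysteretic LTL* [1], each proposition $a$ has disjoint closed sets $A_a^1$ and $A_a^0$. It is switched on in $A_a^1$, switched off in $A_a^0$, and otherwise keeps its value. The initial letter is given and respects these sets. A formula is evaluated on the sequence of successive letters. If there is a last letter, it is repeated forever.
3. In *dense-time LTL*, finitely many functions $p_a:\mathbb R^n\to\mathbb R$ are given, and the atoms are conditions on the memoryless label $L(x)=(\operatorname{sgn}p_a(x))_a$. Formulas are built with Boolean connectives and strict until: $\psi_1\,\mathcal U\,\psi_2$ holds at time $s$ if $\psi_2$ holds at some real $s'>s$ and $\psi_1$ holds throughout $(s,s')$. They are evaluated at time zero.

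### C. Verification Problem

**Problem 1 (Kernel-Free Verification).** Find conditions on functions on $\mathsf S$ that involve the SDE only through pointwise values of $f$ and $g$. They should be satisfiable exactly when the specification holds almost surely, and in general they should give arbitrarily tight bounds on the violation probability.

## III. Reduction of Temporal Specifications

Take countably many Borel sets $G_j,F_i\subseteq\mathsf S$, with $i,j\ge1$, and finite index sets $J_i$. A *generalized Streett condition* is the event

$$\mathsf{Acc}=\bigwedge_i\Big(\bigwedge_{j\in J_i}\mathsf{Inf}(G_j)\ \Rightarrow\ \mathsf{Inf}(F_i)\Big). \tag{2}$$

Both $J_i$ and $F_i$ may be empty. Since $\mathsf{Inf}$ commutes with finite unions, conjunctive normal form brings every finite Boolean combination of $\mathsf{Inf}$ events to this form.

### A. Visit Requirements and Hysteretic Labels

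**Lemma 1 (Exact Reduction).** Every visit requirement and every hysteretic LTL specification equals a condition (2), with finitely many clauses, for a suitable monitor and initial mode.

**Remark 1 (Time Averages).** Countably many clauses express further requirements. For a locally Lipschitz function $c$ of linear growth, append the coordinate $\xi_s=\int_0^sc(X_r)\,dr$. Assumption 1 still holds. The requirement $\liminf_s\xi_s/s\ge b$ is then $\bigwedge_{m\ge1}\mathsf{Fin}(\{\xi\le(b-1/m)t\})$.

### B. Memoryless Labels

Hysteresis is introduced in [1] because $L(X_s)$ can change infinitely often in finite time. For nondegenerate noise, these changes almost surely follow one of finitely many order patterns. A monitor then only has to remember the label at the latest arrival on a different boundary.

**Assumption 2 (Transversal Labels).** The matrix $gg^\top$ is positive definite everywhere. Each $p_a$ is $C^2$, with $\nabla p_a\ne0$ on $\Gamma_a=\{p_a=0\}$. For $a\ne b$, the gradients $\nabla p_a$ and $\nabla p_b$ are linearly independent on $\Gamma_a\cap\Gamma_b$.

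**Theorem 1 (Reduction Without Hysteresis).** Let Assumption 2 hold, and let $X_0$ lie on at most one $\Gamma_a$. Every dense-time LTL specification coincides almost surely with a condition (2), with finitely many clauses, for a suitable monitor and initial mode.

## IV. Complete Generator Certificates

### A. Pointwise Conditions

**Definition 2 (Supersolution).** Let $O\subseteq\mathsf S$ be open, $u:O\to[0,\infty]$, and $d:[0,\infty)\to[0,\infty)$. We write $\mathcal Au\le-d(u)$ on $O$ if the following hold.

- **(L1)** If $(y,q)\in O$ and a $C^2$ function $\phi$ satisfies $\phi\le u(\cdot,q)$ near $y$, with equality at $y$, then $\mathcal A\phi(y)\le-d(u(y,q))$.
- **(L2)** If $z_m\in O$, $z_m\to z$ in $\mathbb R^{1+n}\times Q$, and $\pi(z)\in O$, then $u(\pi(z))\le\liminf_mu(z_m)$.

When $d=0$, we call $u$ a *supersolution* on $O$.

Condition (L1) is the viscosity inequality [16]. It is the ordinary differential inequality where $u$ is $C^2$, and it is void where $u=\infty$. Condition (L2) says that $u$ is lsc and does not increase at switches. Semicontinuity matters: for scalar Brownian motion, $\mathbf 1_{\{x=0\}}$ satisfies (L1) but does not give a supermartingale at stopping times.

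**Lemma 2 (Supermartingale Property).**

(a) If $u$ is a supersolution on $O$, then $u(Z_s)\mathbf 1_{\{s<\tau_O\}}$ is a right-continuous supermartingale under $\mathbb P_z$ whenever $u(z)<\infty$.

(b) Let $\theta_r$ be the exit time of $Y$ from the ball of radius $r$ around its starting point. Suppose that $u$ satisfies (L2) and that, for each $z\in O$, we have $\mathbb E_zu(Z_{\theta_r})\le u(z)$ for all small $r$. Then $u$ is a supersolution.

(c) Finite minima and countable sums of supersolutions are supersolutions.

The next lemma uses a level-dependent decrease, as in [4].

**Lemma 3 (Almost-Sure Exit).** Let $\mathcal AU\le-d(U)$ on $O$, with $d$ positive and nonincreasing. Then $\mathbb P_z(\tau_O<\infty)=1$ whenever $U(z)<\infty$.

### B. Barrier Certificates

The following converse is the main step towards completeness.

**Theorem 2 (Semicontinuous Barriers).** Let $O\subseteq\mathsf S$ be open, $A\subseteq O$ Borel, $\nu$ a finite measure on $O$, and $\varepsilon>0$. There is a supersolution $V:O\to[0,1]$ with $V=1$ on $A$ and

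$$\int V\,d\nu\le\mathbb P_\nu(Z_s\in A\text{ for some }s<\tau_O)+\varepsilon .$$

### C. Streett Certificates

**Definition 3 (Generator Certificate).** A certificate for (2) consists of a level $\lambda\in(0,\infty]$, functions $V_0,V_j:\mathsf S\to[0,\infty]$, open sets $O_i\subseteq\mathsf S$, functions $U_i:O_i\to[0,\infty]$, and positive nonincreasing functions $d_i$, subject to the following conditions.

- **(C1)** $V_0$ and all $V_j$ are supersolutions on $\mathsf S$, and $V_j\ge1$ on $G_j$.
- **(C2)** $\mathcal AU_i\le-d_i(U_i)$ on $O_i$.
- **(C3)** If $z\in\mathsf S\setminus F_i$, $V_0(z)<\lambda$, and $V_j(z)>1/2$ for all $j\in J_i$, then $z\in O_i$ and $U_i(z)<\infty$.

For an initial distribution $\mu$, the *bound* of the certificate is $\lambda^{-1}\int V_0\,d\mu$ if the integral is finite, with $\infty^{-1}=0$. Otherwise the bound is $\infty$.

A trajectory that violates clause $i$ while $V_0$ stays below $\lambda$ is eventually confined to $O_i$, and $U_i$ rules this out. The division into invariance, safety and progress, and the use of Lévy's zero-one law in the converse, follow [2] and [1].

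**Theorem 3 (Sound and Complete Generator Certificates).** Under Assumption 1, consider any monitor, any condition (2), and any initial distribution $\mu$.

(a) The bound of every certificate is at least $\mathbb P_\mu(\mathsf{Acc}^c)$.

(b) The infimum of these bounds equals $\mathbb P_\mu(\mathsf{Acc}^c)$.

(c) $\mathbb P_\mu(\mathsf{Acc})=1$ if and only if some certificate has bound zero.

### D. Classical Certificates

Call a closed set $A\subseteq\mathbb R^n$ *regular* if $X$, started at any point of $A$, almost surely visits $A$ at arbitrarily small positive times.

**Assumption 3 (Regular Nondegenerate Case).** The matrix $gg^\top$ is positive definite everywhere. The monitor does not depend on $t$, each $B_q$ is regular, and the mode of $\pi(x,q)$ is locally constant on $\partial B_q$. Each $G_j$ and $F_i$ is a finite union of sets of the forms $\{q=q'\}$ and $\{x\in A\}$, with $A$ closed and regular.

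**Theorem 4 (One Classical Certificate for All States).** Let Assumptions 1 and 3 hold. For every $\lambda\in(0,1)$, there is a certificate of level $\lambda$ whose functions are finite, continuous and independent of $t$, with

$$V_0\in C^2(\mathsf S),\qquad V_j\in C^2(\mathsf S\setminus G_j),\qquad U_i\in C^2(O_i),$$

and $V_0(z)=\mathbb P_z(\mathsf{Acc}^c)$ for every $z$. In particular, its bound is zero at every initial state from which $\mathsf{Acc}$ holds almost surely.

### E. Certificates for SDE Specifications

Lemma 1 and Theorems 1 and 3 together give the main result.

**Theorem 5 (Kernel-Free Certificates for SDE Specifications).** Let (1) satisfy Assumption 1, fix $X_0=x$, and consider

(a) a visit requirement,

(b) a hysteretic LTL specification, or

(c) a dense-time LTL specification, with Assumption 2 in force and $x$ on at most one $\Gamma_a$.

The violation probability is the infimum of the bounds of the generator certificates for the associated condition (2). The specification holds almost surely if and only if one of them has bound zero. Each certificate consists of finitely many functions.

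Parts (a) and (b) include every instance of [1, Thm. 6].

## V. Examples

### A. Recurrence of a Point

Let $dX=-X\,ds+dW$ in one dimension, with the requirement $\mathsf{Inf}(\{x=0\})$. In [1, Sec. VI-A], this is verified by integrating killed Gaussian densities. Here we take one mode, $J_1=\varnothing$, $V_0=0$, $O_1=\{x\ne0\}$ and $U_1=\log(1+|x|)$. The only computation is

$$\mathcal LU_1=-\frac12-\frac{x^2}{2(1+|x|)^2}\le-\frac12 .$$

### B. Tangential Switching: Continuity Cannot Be Required

Let $dX=-\frac12X\,ds+(-X_2,X_1)^\top dW$ in the plane, with scalar $W$. The radius is conserved, and $\mathcal L=\frac12\partial_\vartheta^2$ in polar coordinates. A proposition is switched on in $\{x_1\ge1\}$ and off in $\{x_1\le-1\}$. We require both modes to recur. On the unit circle, every switch is a tangency.

Take $\lambda=1$ and $V_0=\mathbf 1_{\{|x|\ne1\}}$. This function is lsc and constant along trajectories, so it is a supersolution. For the clause that "on" recurs, let $O_1$ consist of the "off" states with $x\ne0$ and $\vartheta\in(0,2\pi)$. The function $U_1=\vartheta(2\pi-\vartheta)$ satisfies $\mathcal LU_1=-1$. The other clause is symmetric. The bound is zero on the unit circle.

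From $|x|<1$ the requirement surely fails, so Theorem 3(a) forces $V_0\ge\lambda$ at these initial states. Hence every certificate with bound below one at a point of the circle is discontinuous there.

### C. A Polar Target: The Clock Cannot Be Removed

Let $X$ be planar Brownian motion from $x\ne0$, with the requirement $\mathsf{Fin}(\{0\})$. Put $V=e^{-t}K_0(|x|)$, where $K_0$ is the modified Bessel function. Then $V=\infty$ at $x=0$ and $\mathcal AV=-V/2$ elsewhere. The choice $V_0=V_1=U_1=V$, $O_1=\{V>1/2\}$, $d_1=1/4$ and $\lambda=\infty$ has bound zero.

On the other hand, $X$ hits every disc. By Lemma 2(a) and semicontinuity, every time-independent supersolution on the plane is constant. A time-independent certificate with bound below one would therefore have $O_1=\mathsf S$ and $U_1<\infty$ by (C3). This contradicts Lemma 3.

## VI. Conclusion

Under the assumptions of [1], almost-sure temporal requirements have complete certificates stated directly in the coefficients of the SDE. The same rule determines violation probabilities. For nondegenerate noise and suitable boundaries, it also yields classical certificates and applies without hysteresis.

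In general, the certificates are only semicontinuous and depend on the clock and the initial distribution. We do not claim that the infimum in Theorem 3(b) is attained when it is positive, and we give no synthesis algorithm. Controlled diffusions and dense-time LTL for degenerate noise are not covered.

## Appendix

We use three published results in the following forms.

- **(F1) Capacitability** [14], [15, Ch. 1]. Let $\mathcal K$ be a random compact subset of $\mathbb R^{1+n}\times Q$ on a complete probability space, and let $A$ be Borel. Then $\{\mathcal K\cap A\ne\varnothing\}$ is an event. Its probability is the supremum of the corresponding probabilities for compact subsets of $A$, and the infimum of those for open supersets.
- **(F2) Comparison** [16, Thm. 3.3, Ex. 3.6]. Let $\tilde{\mathcal A}$ be the generator of an SDE $\tilde Y$ with bounded Lipschitz coefficients, let $\alpha>0$, and let $b$ be Lipschitz. For the equation $\alpha w-\tilde{\mathcal A}w=\alpha b$ in a ball, a continuous viscosity subsolution lies below an lsc supersolution if it does so on the boundary.
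- **(F3) Excessive functions** [12, II.2.3, II.2.12]. Let $R_\alpha$ be the resolvent of $\tilde Y$, and let $u\ge0$ be bounded and Borel. If $\alpha R_\alpha u\le u$ for all $\alpha$ and $\alpha R_\alpha u\to u$ as $\alpha\to\infty$, then $u(\tilde Y_s)$ is a right-continuous supermartingale.

The closure of the range of $Z$ over a compact time interval is compact, and the points added by the closure lie outside $\mathsf S$. Thus (F1) applies to visits of $Z$ to Borel subsets of $\mathsf S$. In particular, the events in (2) are universally measurable.

### A. Proofs of Section III

**Proof of Lemma 1.** For a visit requirement, let the mode be the collection of closed targets visited so far, including at time zero. The set $B_q$ is the union of the remaining closed targets, and $\pi$ adds those that contain the current point. There are finitely many switches. A target is visited exactly when a mode containing it recurs.

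For hysteretic LTL, take a deterministic parity automaton for the formula [19]. The mode $(h,r)$ consists of the current letter and the automaton state after reading it. Its switching set is $\bigcup_{a\notin h}A_a^1\cup\bigcup_{a\in h}A_a^0$. Switches do not accumulate [1, Thm. 2], and each one changes the mode. If at least two modes recur, the recurring modes decide the parity condition. If only $(h,r)$ recurs, the formula holds exactly when the automaton accepts $hh\cdots$ from $r$.

In both cases the specification is a finite Boolean combination of $\mathsf{Inf}$ events. ∎

**Proof of Theorem 1.**

*Intersections are avoided.* This fact is classical, and we include an argument for our coefficients. Work near a point of $\Gamma=\Gamma_a\cap\Gamma_b$, and put $\xi=(p_a,p_b)^\top$. There $|\xi|$ is comparable to the distance to $\Gamma$, and $M=D\xi\,gg^\top D\xi^\top$ is Lipschitz and positive definite.

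Let $N$ be the Whitney extension of $M^{-1}|_\Gamma$ [21, Ch. VI]. It is smooth off $\Gamma$, with $N=M^{-1}+O(|\xi|)$, $DN=O(1)$ and $D^2N=O(|\xi|^{-1})$. For $R=\xi^\top N\xi$, differentiation gives

$$\mathcal LR=2+O(|\xi|),\qquad |g^\top\nabla R|^2=4R+O(|\xi|^3).$$

Hence $\mathcal L\log R=O(R^{-1/2})$ and $\mathcal L\sqrt R=\frac12R^{-1/2}+O(1)$. For large $c$ and on a smaller neighbourhood, $-\log R-c\sqrt R$ is nonnegative, has nonpositive generator off $\Gamma$, and tends to infinity at $\Gamma$. By Itô's formula and optional stopping, a trajectory started off $\Gamma$ almost surely does not reach $\Gamma$ before leaving this neighbourhood. A countable cover and the Markov property at rational times show that it never reaches $\Gamma$.

*Monitor.* The modes are the sign vectors. If $q$ has at most one zero, put $B_q=\bigcup_{q_a\ne0}\Gamma_a$. Otherwise put $B_q=\varnothing$. A switch at $x$ gives the mode $L(x)$, and the initial mode is $L(X_0)$.

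A state whose mode has at most one zero lies on at most one surface. Consecutive switches occur on different surfaces, so they could accumulate only at an intersection. Definition 1 is therefore satisfied.

*Blocks.* Call $[\Theta_k,\Theta_{k+1})$, labelled by $L(X_s)$, a block. If its mode $q$ has no zero, the label is constant. If $q_a=0$, only the sign of $p_a(X)$ varies.

After a stopping time at which $p_a(X)=0$, this process is a local martingale with quadratic variation of order $s$, plus a drift of size $O(s)$. By time change and the law of the iterated logarithm [17], it takes both signs immediately. Almost surely, this holds simultaneously at the first zero at or after each rational time. These zeros include $\Theta_k$ and the right endpoint of every excursion from zero.

Let $\zeta\le\infty$ be the supremum of the zeros in the block. It follows that the excursion intervals in $(\Theta_k,\zeta)$ have dense union, that none is first or last, and that both signs occur between any two of them. Cantor's back-and-forth argument gives a sign-preserving order isomorphism between any two such countable families. Mapping corresponding intervals affinely and extending by continuity gives a label-preserving increasing bijection.

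Consequently, a block is determined up to order isomorphism by its *type*, which consists of its mode and the sign of its final excursion, if there is one. If a switch ends the block, this sign is the $a$-coordinate of the next mode. For a last block, the type is determined by the mode and by the events $\mathsf{Inf}(\{p_a=0\})$ and $\mathsf{Inf}(\{p_a>0\})$.

*Translation.* We compose blocks in the manner of [20]. Let $\omega$ be the word of types, padded with a new letter if it is finite. Declare all formulas false at time $\infty$.

The formula $\psi=\psi_1\,\mathcal U\,\psi_2$ holds at a time $s$ in block $k$ exactly in one of two cases. Either it has a witness in that block, or $\psi_1$ holds on $(s,\Theta_{k+1})$ and $\psi_2\vee(\psi_1\wedge\psi)$ holds at $\Theta_{k+1}$. By induction, the truth values of a formula along block $k$ are determined, up to the block isomorphism, by $\omega_k$ and the truth values of its subformulas at $\Theta_{k+1}$.

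We now construct a discrete LTL formula $\hat\psi$ that holds at position $k$ of $\omega$ exactly when $\psi$ holds at $\Theta_k$. Atoms and Boolean connectives are immediate. For an until formula, let $\alpha$ state that there is a witness in $(\Theta_k,\Theta_{k+1}]$, and let $\beta$ state that $\psi_1$ holds throughout that interval. Both depend only on $\omega_k$ and on proper subformulas at $\Theta_{k+1}$. They are therefore expressible using *next*. Since $\Theta_k\to\infty$, we may take $\hat\psi=\beta\,\mathcal U\,\alpha$, with the discrete until.

Finally, add to the mode a deterministic parity automaton for the translated formula. At each switch, it reads the type of the completed block. If several modes recur, they decide acceptance. Otherwise, the last mode and the type of the last block decide it. This is a finite Boolean combination of $\mathsf{Inf}$ events. ∎

### B. Proofs of Section IV

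**Proof of Lemma 2.** Constants are supersolutions. Finite minima preserve (L2). They also preserve (L1), because a test function for a minimum is a test function for a term that attains it.

(a) By truncation and monotone convergence, we may assume that $u$ is bounded. Fix $z=(y,q)$, and exhaust $D=\{y':(y',q)\in O\}$ by bounded open sets $D_m\ni y$ with $\overline{D_m}\subset D_{m+1}$. Let $\tau_m$ be the exit time of $Y$ from $D_m$.

Choose $\chi\in C_c^\infty(D)$ equal to one on $D_m$. Multiply the drift of $Y$ by $\chi^2$ and its diffusion coefficient by $\chi$. The resulting SDE $\tilde Y$ has bounded Lipschitz coefficients and generator $\tilde{\mathcal A}=\chi^2\mathcal A$, and it agrees with $Y$ up to $\tau_m$. The extension $\bar u$ of $u(\cdot,q)$ by zero is lsc and satisfies $\tilde{\mathcal A}\bar u\le0$ everywhere in the viscosity sense.

Let $b\le\bar u$ be bounded and Lipschitz. The continuous function $w=\alpha R_\alpha b$ is a viscosity solution of $\alpha w-\tilde{\mathcal A}w=\alpha b$, by the strong Markov property and Dynkin's formula. It equals $b$ outside the support of $\chi$. Thus (F2) on a large ball gives $w\le\bar u$. Letting $b\uparrow\bar u$ gives $\alpha R_\alpha\bar u\le\bar u$, and lower semicontinuity gives $\alpha R_\alpha\bar u\to\bar u$. By (F3), $u(Y_{s\wedge\tau_m},q)$ is a right-continuous supermartingale.

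We have $\tau_m\uparrow\Theta_1\wedge\tau_O$. Fatou's lemma, with (L2) applied on $\{\Theta_1\le s,\ \Theta_1<\tau_O\}$, gives the case $k=1$ of

$$\mathbb E_z\big[u(Z_{s\wedge\Theta_k});\ s\wedge\Theta_k<\tau_O\big]\le u(z).$$

The strong Markov property extends this to all $k$. Letting $k\to\infty$ gives $\mathbb E_z[u(Z_s);\,s<\tau_O]\le u(z)$, and the Markov property yields the supermartingale inequality. Right continuity holds on each interval $[\Theta_k,\Theta_{k+1}\wedge\tau_O)$ by the preceding paragraph, and hence everywhere.

(b) If a test function had $\mathcal A\phi(y)>0$, Dynkin's formula would give $\mathbb E_zu(Z_{\theta_r})\ge\mathbb E_z\phi(Y_{\theta_r})>u(z)$ for small $r$.

(c) Sums preserve (L2) by Fatou's lemma. By (a) and optional stopping, every term satisfies the inequality in (b) whenever the closed ball lies in $O$. So does the sum. ∎

**Proof of Lemma 3.** Let $t_0$ be the clock value of $z$, and let $M>0$. On $O\cap\{t>t_0-1\}$, put

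$$u=\min\{M,\ U+d(M)(t-t_0+1)\}.$$

This function satisfies (L2). Where $u<M$, we have $d(U)\ge d(M)$, which gives (L1). Where $u=M$, every test function has a local maximum, which also gives (L1). On $\{\tau_O=\infty\}$, we have $u(Z_s)=M$ for large $s$. Lemma 2(a) therefore gives $\mathbb P_z(\tau_O=\infty)\le(U(z)+d(0))/M$. Let $M\to\infty$. ∎

**Proof of Theorem 2.** The case $\nu=0$ is trivial, so by scaling assume that $\nu$ is a probability measure. Functions on $O$ are extended by zero to $\mathsf S$.

*Cells.* Partition $O$ into cells $C=\{(t,x,q)\in O:k\le t<k+1\}$, one for each $k\in\mathbb Z$ and $q\in Q$. From a state in $C$, let $\theta\in(0,1]$ be the first time at which $(Y_s,q)\notin C$. Then $(Y_\theta,q)\in\overline C\setminus C$ and $Z_\theta=\pi(Y_\theta,q)$.

Let $S_0=Z_0,S_1,\dots$ be the states at successive cell exits, killed on leaving $O$. This chain has transition operator $Kb(z)=\mathbb E_zb(Z_\theta)$. Its stages cover $[0,\tau_O)$. Since switches do not accumulate, almost surely only finitely many $S_m$ lie in any given cell. Put $\rho=\sum_m2^{-m}\mathbb P_\nu(S_m\in\cdot)$. Then $\nu\le\rho$ and $\rho K\le2\rho$.

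Let $\mathcal P$ be the class of functions $u:O\to[0,1]$ that are lsc on each cell and satisfy $\mathbb E_zu(Z_\sigma)\le u(z)$ for all $z$ and all stopping times $\sigma<\theta$. This class is closed under increasing limits and under $(u,w)\mapsto\min\{1,u+w\}$. Write $u\succeq b$ if

$$\liminf_mu(z_m)\ge b(\pi(z))$$

whenever the $z_m$ lie in one cell $C$ and converge to $z\in\overline C\setminus C$.

If $u\in\mathcal P$ and $u\succeq u$, then $u$ is a supersolution. Indeed, (L2) follows by passing to subsequences within one cell, and (L1) follows from Lemma 2(b).

*Step 1: one stage.* Let $A'\subseteq O$ and $b:O\to[0,1]$ be Borel, and put

$$h(z)=\mathbb E_z\max\big\{\mathbf 1_{\{Z_s\in A'\text{ for some }s<\theta\}},\ b(Z_\theta)\big\}.$$

We claim that, for each $\eta>0$, there is $u\in\mathcal P$ with

$$u=1\text{ on }A',\qquad u\succeq b,\qquad u\ge h,\qquad \mathbb P_\nu\Big(\sum_m(u-h)(S_m)>\eta\Big)\le\eta. \tag{3}$$

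Fix a cell $C$ with mode $q$. If $\rho(C)=0$, take $u=1$ on $C$. Otherwise, define $\gamma=\mathbf 1_{A'}$ on $C$ and $\gamma=b\circ\pi$ on $\overline C\setminus C$. With $\mathcal K=\{(Y_s,q):0\le s\le\theta\}$, we have $h(z)=\mathbb E_z\sup_{\mathcal K}\gamma$.

Start the process from the normalized restriction of $\rho$ to $C$, and fix an integer $M\ge1$. For $l=1,\dots,M$, (F1) gives an open set $H_l\supseteq\{\gamma>(l-1)/M\}$ whose probability of meeting $\mathcal K$ exceeds that of this level set by at most $1/M$. The function $\Phi=M^{-1}\sum_l\mathbf 1_{H_l}$ is lsc, and $\gamma\le\Phi\le1$. Define

$$u_M(z)=\mathbb E_z\sup_{s<\theta}\Phi(Y_s,q)=\mathbb E_z\sup_{\mathcal K}\Phi,\qquad z\in C.$$

The two suprema agree because $\Phi$ is lsc. Thus $u_M\ge h$, and summing over the levels gives

$$\int_C(u_M-h)\,d\rho\le2\rho(C)/M. \tag{4}$$

For starting points in $C$, the time $\theta$ is the exit time from the open set $\{y:(y,q)\in O,\ t<k+1\}$. The first supremum is therefore an lsc functional of the path. Weak continuity of the law makes $u_M$ lsc on $C$. For $\sigma<\theta$, the strong Markov property gives

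$$\mathbb E_zu_M(Z_\sigma)=\mathbb E_z\sup_{\sigma\le s<\theta}\Phi(Y_s,q)\le u_M(z).$$

Also $u_M\ge\Phi$ on $C$. Since $\Phi$ is lsc and dominates $\gamma$, this gives the first two properties in (3) on $C$.

By (4), each term of $\sum_m((u_M-h)\mathbf 1_C)(S_m)$ tends to zero in probability as $M\to\infty$. The last index with $S_m\in C$ is almost surely finite and does not depend on $M$. Hence the sum also tends to zero in probability. Choose positive tolerances $\eta_C$ with $\sum_C\eta_C\le\eta$. On each cell, choose $M$ so that the sum exceeds $\eta_C$ with probability at most $\eta_C$. This proves (3).

*Step 2: repairing the mismatches.* Let $v(z)$ be the probability of visiting $A$ before $\tau_O$. Choose a Borel function $b_0:O\to[0,1]$ that equals $v$ $\rho$-almost everywhere. Fix $\eta>0$ and put $\eta_k=2^{-k-1}\eta$.

Apply Step 1 to $(A,b_0,\eta_0)$ and call the result $u_1$. By the strong Markov property and $\rho K\le2\rho$, the corresponding $h$ equals $b_0$ $\rho$-almost everywhere. Put $u_0=\min\{u_1,b_0\}$ and $e_0=u_1-u_0$. Then $u_1\succeq u_0$, and $e_0=u_1-h$ $\rho$-almost everywhere.

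For $k\ge1$, apply Step 1 to $(\varnothing,u_k-u_{k-1},\eta_k)$, call the result $w_k$, and put

$$u_{k+1}=\min\{1,u_k+w_k\},\qquad e_k=w_k-K(u_k-u_{k-1})\ge0.$$

Adding the relations $u_k\succeq u_{k-1}$ and $w_k\succeq u_k-u_{k-1}$ gives $u_{k+1}\succeq u_k$. The increasing limit $V=\lim_ku_k$ lies in $\mathcal P$ and satisfies $V\succeq u_k$ for every $k$. Hence $V\succeq V$, so $V$ is a supersolution. It equals one on $A$.

*Step 3: the total error.* Put $e=\sum_{k\ge0}e_k$ and $\delta_k=u_k-u_0\in[0,1]$. Summing the inequalities $u_{l+1}-u_l\le K(u_l-u_{l-1})+e_l$ gives

$$\delta_0=0,\qquad \delta_{k+1}\le e+K\delta_k. \tag{5}$$

Let $T$ be the first $m$ with $e(S_0)+\dots+e(S_m)>\eta$. By (3) and a union bound, $\mathbb P_\nu(T<\infty)\le\eta$. Iterating (5) up to $T\wedge k$ yields

$$\int\delta_k\,d\nu\le\mathbb E_\nu\Big[\sum_{m<T\wedge k}e(S_m)+\delta_{k-T\wedge k}(S_{T\wedge k})\Big]\le\eta+\mathbb P_\nu(T<k)\le2\eta.$$

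Since $u_0\le b_0$ and $\nu\le\rho$, we obtain $\int V\,d\nu\le\int v\,d\nu+2\eta$. Take $\eta=\varepsilon/2$. ∎

**Proof of Theorem 3(a).** Assume that the bound is finite. By Lemma 2(a) and the maximal inequality, the probability that $V_0(Z_s)\ge\lambda$ for some $s$ is at most the bound. This includes the case $\lambda=\infty$.

Each process $(V_j\wedge1)(Z_s)$ converges almost surely, and its limit is one on $\mathsf{Inf}(G_j)$. Suppose that clause $i$ fails and that $V_0(Z_s)<\lambda$ for all $s$. By (C3), there is then almost surely an integer $k$ such that $U_i(Z_k)<\infty$ and $Z_s\in O_i$ for all $s\ge k$. Lemma 3 and the Markov property show that this has probability zero. Take the union over $i$ and $k$. ∎

**Proof of Theorem 3(b) and (c).** Work under $\mathbb P_\mu$, so that the clock equals the elapsed time. Put $p=\mathbb P_\mu(\mathsf{Acc}^c)$ and fix $\varepsilon>0$.

*Request sets.* For $k\ge0$, let $V_j^k$ be given by Theorem 2 on $\mathsf S$, for the set $G_j\cap\{t\ge k\}$, the measure $\mu$, and the error $2^{-k}$. The function $\max\{V_j^k,\mathbf 1_{\{t<k\}}\}$ satisfies (L2). It is a supersolution by Lemma 2(b), because the clock only increases. Put

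$$V_j=\min_k\max\{V_j^k,\mathbf 1_{\{t<k\}}\}.$$

The minimum is locally finite, so $V_j$ is a supersolution, and it equals one on $G_j$. The limit $\xi_j=\lim_sV_j(Z_s)$ is therefore at least $\mathbf 1_{\mathsf{Inf}(G_j)}$. For every $k$,

$$\mathbb E_\mu\xi_j\le\mathbb E_\mu V_j^k(Z_k)\le\mathbb P_\mu(Z_s\in G_j\text{ for some }s\ge k)+2^{-k}.$$

Letting $k\to\infty$ gives

$$\xi_j=\mathbf 1_{\mathsf{Inf}(G_j)}\quad\text{almost surely.} \tag{6}$$

*Response sets.* By (F1), choose compact sets $F_{i,k}\subseteq F_i\cap\{k\le t\le k+1\}$ such that, with probability at most $2^{-k}$, the process visits $F_i$ during $[k,k+1]$ but misses $F_{i,k}$. The set $F_i'=\bigcup_kF_{i,k}$ is closed. By the Borel–Cantelli lemma, $\mathsf{Inf}(F_i')=\mathsf{Inf}(F_i)$ almost surely.

*Violating trajectories.* The Markov property gives Borel functions $r_k$ with $\mathbb P_\mu(\mathsf{Acc}^c\mid\mathcal F_k)=r_k(Z_k)$. Choose compact subsets $R_k$ of $\{z\in\mathsf S:t=k,\ r_k(z)\ge1/(1+\varepsilon)\}$ that omit mass at most $2^{-k}$ of this set under the law of $Z_k$. Their union $R$ is closed.

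By Lévy's zero-one law and the Borel–Cantelli lemma, $\mathsf{Acc}^c$ implies $\mathsf{Inf}(R)$ almost surely. The maximal inequality for the martingale $r_k(Z_k)$ shows that $R$ is visited with probability at most $(1+\varepsilon)p$.

*Variants.* Define the open set

$$O_i=\{V_j>1/2\text{ for all }j\in J_i\}\setminus(F_i'\cup R).$$

Almost no trajectory remains in $O_i$ from some time on. Indeed, by (6) and the choice of $F_i'$, such a trajectory would violate clause $i$, and it would then visit $R$ at arbitrarily large times.

Enumerate the nonnegative rational times and the switching times as $\sigma_1,\sigma_2,\dots$, and put

$$\nu=\sum_l2^{-l}\,\mathbb P_\mu(\sigma_l<\infty,\ Z_{\sigma_l}\in\cdot\cap O_i).$$

The strong Markov property gives $\mathbb P_\nu(\tau_{O_i}=\infty)=0$. Choose $T_1<T_2<\cdots$ such that the event of visiting $O_i\cap\{t\ge T_m\}$ before $\tau_{O_i}$ has $\mathbb P_\nu$-measure at most $2^{-m}$. Theorem 2 gives supersolutions $w_m$ on $O_i$ with $w_m=1$ on $\{t\ge T_m\}$ and $\int w_m\,d\nu\le2^{1-m}$.

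Their sum $w$ is a supersolution, it is $\nu$-integrable, and $w\ge m$ on $\{t\ge T_m\}$. Put

$$U_i=w+e^{-t},\qquad d_i(r)=\exp\big(-T_{\lfloor r\rfloor+1}\big).$$

At a state with $U_i=r<\infty$, we have $t<T_{\lfloor r\rfloor+1}$. Every test function at that state satisfies $\mathcal A\phi\le-e^{-t}\le-d_i(r)$. This proves (C2).

The Borel set $N_i=\{z\in O_i:U_i(z)=\infty\}$ is almost surely never visited. To see this, suppose that $Z_s\in O_i$. Then $Z$ stays in $O_i$ on $[\sigma_l,s]$ for some $\sigma_l\le s$, because $s$ is zero, a switching time, or a point of continuity of $Z$. Almost surely $w(Z_{\sigma_l})$ is finite. By Lemma 2(a), $w(Z)$ then remains finite until the next exit from $O_i$.

*Certificate.* The set $A=R\cup\bigcup_iN_i$ is visited with probability at most $(1+\varepsilon)p$. Condition (C3) holds as soon as $V_0\ge\lambda$ on $A$. With $\lambda=1$, Theorem 2 gives such a $V_0$ with bound at most $(1+\varepsilon)p+\varepsilon$. This proves (b).

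If $p=0$, take barriers for $A$ with $\mu$-integrals at most $2^{-k}$, and let $V_0$ be their sum. Then $V_0=\infty$ on $A$ and $\int V_0\,d\mu<\infty$. The level $\lambda=\infty$ gives bound zero. Together with (a), this proves (c). ∎

**Proof of Theorem 4.** We omit the clock and use two standard consequences of nondegeneracy.

First, let $\alpha\ge0$, let $\theta$ be the exit time from a ball, and let $b$ be bounded and Borel. Then $u(x)=\mathbb E_x[e^{-\alpha\theta}b(X_\theta)]$ is a $C^2$ solution of $\mathcal Lu=\alpha u$ in the ball. For continuous $b$, this follows from solvability of the Dirichlet problem [22, Thm. 6.13] and Itô's formula. The interior Schauder estimate [22, Thm. 6.2] and a monotone class argument extend it to Borel $b$.

Second, let $A$ be regular, with hitting time $\sigma_A$, and let $x_m\to x\in A$. Under $\mathbb P_{x_m}$,

$$\sigma_A\to0\quad\text{and}\quad\sup_{s\le\sigma_A}|X_s-x|\to0\quad\text{in probability.} \tag{7}$$

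Indeed, the probability of avoiding $A$ during $[\delta,\varepsilon]$ is continuous in the starting point, by the strong Feller property [18, Sec. 10.1]. At $x$, it tends to zero as $\delta\downarrow0$.

*Safety functions.* Put $V_0(z)=\mathbb P_z(\mathsf{Acc}^c)$, and let $V_j(z)$ be the probability of visiting $G_j$. By the first fact, these are $C^2$ solutions of $\mathcal Lu=0$ on $\mathsf S$ and on $\mathsf S\setminus G_j$, respectively. On $G_j$, the function $V_j$ is continuous by (7) and attains its maximum, so (L1) holds there too.

Let $z_m\in\mathsf S$ tend to $z\notin\mathsf S$. By (7) and local constancy of the new mode, $Z_{\Theta_1}\to\pi(z)$ in probability under $\mathbb P_{z_m}$. The strong Markov property gives

$$V_0(z_m)\to V_0(\pi(z)),\qquad\liminf_mV_j(z_m)\ge V_j(\pi(z)). \tag{8}$$

Thus (C1) holds.

*Variants.* Put

$$O_i=\{V_0<\lambda,\ V_j>1/2\text{ for all }j\in J_i\}\setminus F_i.$$

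From every initial state, $V_0(Z_k)\to\mathbf 1_{\mathsf{Acc}^c}$ and $V_j(Z_k)\to\mathbf 1_{\mathsf{Inf}(G_j)}$ almost surely [23, Thms. 4.6.9 and 4.6.10]. A trajectory that remains in $O_i$ would therefore violate clause $i$ while $V_0<\lambda<1$. Hence $\tau_{O_i}<\infty$ almost surely.

The function $w_\alpha(z)=1-\mathbb E_ze^{-\alpha\tau_{O_i}}$ is $C^2$ on $O_i$ and satisfies $\mathcal Lw_\alpha=-\alpha(1-w_\alpha)$.

To check (L2), let $z_m\in O_i$ tend to $z\notin\mathsf S$ with $\pi(z)\in O_i$. The mode of $z$ is not one of the modes listed in $F_i$, and its position is outside the closed sets listed in $F_i$. Together with (8), this shows that all states of $\mathsf S$ near $z$ lie in $O_i$. By (7), $\mathbb P_{z_m}(\Theta_1<\tau_{O_i})\to1$. Therefore

$$w_\alpha(z_m)\ge\mathbb E_{z_m}\big[w_\alpha(Z_{\Theta_1});\ \Theta_1<\tau_{O_i}\big]\to w_\alpha(\pi(z)).$$

As $\alpha\downarrow0$, the functions $w_\alpha$ decrease to zero. By Dini's theorem and the Schauder estimate, they converge in $C^2$ on compact subsets of $O_i$. We can thus choose $\alpha_m\downarrow0$ such that $U_i=\sum_{m\ge1}w_{\alpha_m}$ converges in $C^2$ on every compact subset. The sum satisfies (L2).

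If $U_i(z)=r$, then $w_{\alpha_m}(z)\le1/2$ for some $m\le\lfloor2r\rfloor+1$. Consequently,

$$\mathcal LU_i(z)\le-\tfrac12\alpha_{\lfloor2r\rfloor+1}=:-d_i(r).$$

This gives (C2), and (C3) holds by the definition of $O_i$. ∎
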